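# Beyond finite alphabets, gradient descent can learn without an initial alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe, Cornacchia, Hązła and Marquis proved that a target on the Boolean hypercube with negligible initial alignment (INAL), once padded with dummy coordinates, cannot be learned by noisy gradient descent on a fully connected network. We ask how far this extends to other i.i.d. inputs. The underlying cross-predictability bound holds if and only if the marginal has finite support. In that case it holds for every non-polynomial activation, and our proof settles a conjecture of those authors. On the solid cube, the hardness of learning itself fails for every amount of padding. We give ±1-valued targets that have negligible INAL with every activation, and with every neuron of a certain two-layer network with a standard Gaussian first layer. Noisy gradient descent on the square loss nevertheless trains this network to accuracy $1-o(1)$ in polynomial time.

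## 1 Introduction

Can gradient descent (GD) build a correlation with the target that was absent at initialization? For uniform Boolean inputs, [ACHM22] gives a strong negative answer. Suppose that a function of $n$ bits correlates negligibly with a Gaussian-initialized ReLU neuron. After padding to $n^{1+\epsilon}$ bits, no fully connected network with i.i.d. initialization can even weakly learn it by noisy GD in polynomial time.

The INAL makes sense for any input distribution, and [ACHM22] also measures it on images. Its authors expect their arguments to carry over to some continuous inputs, and they leave non-uniform distributions for future work. This leads to the following question:

> For which distributions of the input coordinates does a negligible INAL prevent learning? Is the obstruction a property of gradient descent, or of the hypercube?

Consider the parity of $k$ bits. If the bits are $k$ of the $n$ input coordinates, the INAL is $O(n^{-k})$ and noisy GD needs resources $n^{\Omega(k)}$. Now let the same bits be the first $k$ binary digits of one coordinate of a uniform point in the solid cube. The INAL is still $O(n^{-k})$. We show that GD now learns the parity with resources $n^{C}$, where $C$ does not depend on $k$. Letting $k$ grow slowly gives a learnable target with negligible INAL, and padding does not make it hard.

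The labels have almost no effect in the first part of training. The network only shrinks its own output, and in doing so it turns some neurons toward the coordinate axes. It can locate the axes because the inputs are not Gaussian. These neurons then fit the target.

The closest earlier results concern the hypercube. For sign-symmetric initializations, [AB22] characterizes the weakly learnable functions, and shows that almost-full parities are among them. In [ACHK24] these parities are learned to perfect accuracy. Both works use discrete initializations that are already aligned with the target, and both examples become hard after adding $\omega(1)$ dummy coordinates. On the negative side, [ACHK24] proves an alignment lower bound for arbitrary input distributions, but only for the correlation loss.

A related line of work studies single-index models, where the degree $k$ is called the information exponent [BGJ21]. The cost of a large exponent can be reduced by correlations among the inputs [DM20, MWSE23, CM26], by random shifts [CMM25], or by implicit transformations of the label [LOSW24]. None of these applies here: our coordinates are centered and i.i.d., and every function of a ±1 label is affine. For product inputs, [BPZ23, You26] study the regime in which the weights stay spread out and the Gaussian theory applies. We use the much longer time scale on which the weights localize.

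Localization itself is known. It underlies one-unit algorithms for independent component analysis [HO98, RBG25]. It was observed in supervised training in [IG22] and tied to negative excess kurtosis in [LSG24]. Our contribution is to prove that it can defeat the alignment barrier within a single run of noisy GD, with all weights trained at one constant learning rate.

## 2 Definitions and Theoretical Contributions

Inputs have law $\mu^n$, where the *marginal* $\mu$ has mean $0$, variance $1$ and finite moments of all orders. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $|\cdot|$ for the Euclidean norm. To include biases we set $x_0=1$ and $w\cdot x=\sum_{i=0}^n w_ix_i$.

An *activation* is a measurable, polynomially bounded function. A sequence is *negligible* if it is $O(n^{-c})$ for every $c$. The *$N$-extension* $\bar f$ of $f:\mathbb R^n\to\mathbb R$ is $f$ viewed as a function of $N\ge n$ coordinates.

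**Definition 1 (INAL [ACHM22]).** For an activation $\sigma$, let
$$\mathrm{INAL}(f,\sigma)=\mathbb E_w\langle f,\sigma(w\cdot x)\rangle^2,\qquad w\sim\mathcal N(0,I_{n+1}/n).$$
For a randomly initialized network, $\mathrm{INAL}(f,\mathrm{NN})$ is the maximum over its neurons of the expected squared correlation between $f$ and the neuron's output.

**Definition 2 (Noisy GD [AS20]).** Given a loss $L$, learning rate $\gamma$, overflow range $A$ and noise level $\tau$, the parameters are updated by
$$\theta[t+1]=\theta[t]-\gamma\Big(\mathbb E_x\big[\nabla_\theta L(\mathrm{NN}_{\theta[t]}(x),f(x))\big]_A+Z_t\Big).$$
Here $[\cdot]_A$ clips each coordinate to $[-A,A]$, and the $Z_t\sim\mathcal N(0,\tau^2I)$ are independent.

**Definition 3 (Admissible marginal).** A marginal is *admissible* if it is symmetric, has bounded support, and satisfies
$$\kappa:=(3-\mathbb E x_1^4)/6>0.$$

Examples are the uniform law on $[-\sqrt3,\sqrt3]$, and the normalized uniform law on two or more equally spaced points.

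**Theorem 1 (Main theorem, informal).** *For uniform inputs on the solid cube, there are ±1-valued functions $f_n$ with negligible INAL for every activation, all of whose polynomial extensions are learned in polynomial time by noisy GD. The network is fully connected, has a standard Gaussian first layer, and itself has negligible INAL with the target. No such functions exist for a fixed marginal with finite support.*

**Remark 1.** The network is designed for this purpose. Its activation contains a large additive constant, its output weights start at a common value, and the polynomials have large degree. None of these features helps on the hypercube. The lower bound of [ACHM22] allows any activation and arbitrary fixed weights after the first layer, and Theorem 3 below covers our exact architecture.

## 3 Formal Results

**Definition 4 (The learner).** Fix an admissible $\mu$ and an integer $K$. In dimension $N$, put
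$$m=N^{1000},\qquad H=N^K,\qquad S=\frac{N}{64\kappa\log N},$$
$$\mathrm{NN}(x)=\sum_{j=1}^m a_j\,\sigma_H(w^j\cdot x),\qquad \sigma_H(u)=H+\frac{u^2}{2}+2\cos u .$$
The hidden weights and biases are initialized i.i.d. $\mathcal N(0,1/N)$, and every $a_j$ starts at $\sqrt{2HS}$. All parameters are trained by noisy GD on the loss $\frac12(\mathrm{NN}(x)-f(x))^2$, with $\gamma=1/(mH^3)$, any $A\ge H^3$ and any $0\le\tau\le1/H$. The number of steps is $T=T_1+T_2$, where
$$T_1=\lceil3H\log H\rceil,\qquad T_2=\sqrt m\,H^3.$$
The trained network is denoted by $\mathrm{NN}^{(T)}$.

**Theorem 2.** *There is an absolute constant $K$ such that, for every admissible $\mu$ and every measurable $g:\mathbb R\to[-1,1]$, the learner trained on $f(x)=g(x_1)$ satisfies*
$$\|\mathrm{NN}^{(T)}-f\|\to0\quad\text{in probability as }N\to\infty .$$

The learner depends neither on $g$ nor on which coordinate is relevant.

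**Corollary 1.** *Let $\mu$ be admissible and atomless. There are functions $f_n:\mathbb R^n\to\{\pm1\}$ such that, for every sequence $N=N(n)\ge n$:*

1. *$\mathrm{INAL}(f_n,\sigma)$ is negligible for every activation $\sigma$.*
2. *$\mathrm{INAL}(\bar f_n,\mathrm{NN})=N^{-\omega(1)}$ for the network of Definition 4.*
3. *With probability $1-o(1)$, the learner trained on $\bar f_n$ satisfies $\Pr_x[\operatorname{sgn}\mathrm{NN}^{(T)}(x)\ne\bar f_n(x)]=o(1)$.*

*The same holds if the marginal is uniform on $2^{k(n)}$ equally spaced points, for any $k(n)$ tending to infinity slowly enough.*

Let $F,F'$ be independent uniformly random coordinate permutations of $\bar f$. The cross-predictability of the orbit of $\bar f$ is $\mathrm{CP}(\bar f)=\mathbb E\langle F,F'\rangle^2$. The next theorem identifies the marginals for which the main theorem of [ACHM22] remains true.

**Theorem 3.** *Let $\mu$ be any marginal, and let $\sigma$ be an activation that is not almost everywhere equal to a polynomial. Let $\epsilon>0$ and $N=\lceil n^{1+\epsilon}\rceil$. The following are equivalent:*

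- *(a) $\mu$ has finite support.*
- *(b) For every sequence $f_n:\mathbb R^n\to\{\pm1\}$, if $\mathrm{INAL}(f_n,\sigma)$ is negligible, then so is $\mathrm{CP}(\bar f_n)$.*

*Suppose these hold and $\mathrm{INAL}(f_n,\sigma)$ is negligible. Take any polynomial-size network that reads its input through a fully connected, i.i.d.-initialized layer. Then noisy GD with any differentiable loss and polynomially bounded $T$, $A$ and $1/\tau$ achieves only negligible $\mathbb E|\langle\bar f_n,\operatorname{sgn}\mathrm{NN}^{(T)}\rangle|$.*

**Remark 2.** In [ACHM22], the Hermite expansion of $\sigma$ may not have two consecutive zeros. It is conjectured there that every non-polynomial activation is *correlating*, meaning that it has at least inverse-polynomial INAL with each fixed Boolean monomial. Proposition 5 in Appendix E proves this conjecture.

**Remark 3.** Gaussian inputs lie on the boundary $\kappa=0$ of Definition 3. Theorem 3 shows that the permutation-orbit bound fails for them too. A lower bound for Gaussian inputs therefore has to use more, such as the rotation invariance exploited in [AB22].

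## 4 Proof of Main Theorem

**Proof outline.**

1. A function of one coordinate that is orthogonal to low-degree polynomials has small INAL (Proposition 1).
2. We study the gradient flow of the mean output of one neuron, which does not involve the target. On a suitable set of initial points, it amplifies errors only polynomially (Proposition 2).
3. The neurons that this flow produces can represent every function of $x_1$ with polynomially bounded coefficients (Proposition 3).
4. During the first $T_1$ steps, the hidden neurons follow this flow while the output weights decay almost to zero (Proposition 4).
5. The hidden layer then hardly moves, and the output layer solves a least-squares problem. This last step is a standard comparison argument, as in [DM20].

Say that $g:\mathbb R\to[-1,1]$ has *order at least $k$* if it is orthogonal in $L^2(\mu)$ to all polynomials of degree less than $k$.

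**Proposition 1.** *For any marginal and any activation $\sigma$, if $g$ has order at least $k$, then $\mathrm{INAL}(g(x_1),\sigma)\le Cn^{-k}$. The constant depends only on $k$, $\sigma$ and upper bounds on the moments of $\mu$.*

For the rest of this section, $\mu$ is admissible and $N$ is sufficiently large. Write $\sigma_0(u)=u^2/2+2\cos u$. Let $\varphi(z)=\mathbb E\cos(zx_1)$, and put $\varphi_0=\cos$ and $\varphi_i=\varphi$ for $i\ge1$. By independence and symmetry,
$$\Phi(w):=\mathbb E_x\sigma_0(w\cdot x)=\frac{|w|^2}{2}+P(w),\qquad P(w):=2\prod_{i=0}^N\varphi_i(w_i).$$
Since $|\sigma_0''|\le3$, the gradient $\nabla\Phi$ is $3$-Lipschitz. Let $W(w)$ be the position at time $S$ of the flow $\dot w=-\nabla\Phi(w)$ started at $w$. The map $W$ commutes with sign changes of the coordinates.

Near zero, define $\psi_i=-\log\varphi_i$ and $q_i(z)=\psi_i'(z)/z$. We drop the index when $i\ge1$. Put $\kappa_0=1/3$ and $\kappa_i=\kappa\le1/3$ for $i\ge1$. Then
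$$q_i(z)=1+\kappa_iz^2+O(z^4),\qquad \psi_i''(z)=1+3\kappa_iz^2+O(z^4).$$
Fix $\delta\in(0,1/10]$ such that, for $|z|\le\delta$, we have $\varphi_i(z)>0$ and
$$\tfrac12\kappa_iz^2\le q_i(z)-1\le2\kappa_iz^2,\qquad \psi_i''(z)-1\le4(q_i(z)-1).\tag{1}$$
As long as every $|w_i|\le\delta$, the flow is
$$\dot w_i=\big(P\,q_i(w_i)-1\big)w_i.\tag{2}$$
Since $\kappa>0$, a large coordinate grows relative to the small ones.

Let $M=2\sqrt{\log N/N}$, so that $S=1/(16\kappa M^2)$. Write $v(w)=\sum_{i\ne1}w_i^2$.

**Definition 5 (Regular point).** The vector $(w_i)_{i\ne1}$ is *typical* if
$$0.99\le v(w)\le1.01,\qquad \max_{i\ge2}|w_i|\le M,\qquad \tfrac12\le\sqrt N|w_0|\le1 .$$
The point $w$ is *regular* if, in addition, $M\le|w_1|\le10M$ and the flow from $w$ satisfies $|w_1(t)|\le\delta$ on $[0,S]$.

**Proposition 2.** *Let $w$ be regular. Suppose that a path $\tilde w$ starts at $w$ and follows the flow on $[0,S]$, apart from finitely many jumps of total length $J\le N^{-4}$. Then $|\tilde w(S)-W(w)|\le N^2J$.*

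**Proposition 3.** *For every $g\in L^2(\mu)$ and $\varepsilon>0$ there is a constant $c$ with the following property. For all large $N$ there is a function $Q$, supported on regular points, such that $|Q|\le N^{204}$ and, for $w\sim\mathcal N(0,I/N)$,*
$$\mathbb E_wQ(w)=0,\qquad \big\|c+\mathbb E_w[Q(w)\,\sigma_0(W(w)\cdot x)]-g(x_1)\big\|\le\varepsilon .$$

Proposition 3 is the central step. The neurons that localize on $x_1$ end up near a single orbit of a planar differential equation. A complex-analytic argument shows that the features along this orbit span $L^2(\mu)$.

Let $\mathcal E$ be the event that $|w^j[0]|\le2$ for all $j$ and $|Z_t|\le H^{-1/2}$ for all $t<T$. For large $K$, Gaussian tail bounds give $\Pr(\mathcal E)\to1$. Call neuron $j$ regular if $w^j[0]$ is regular, and write $W^j=W(w^j[0])$.

**Proposition 4.** *Let $K$ be a sufficiently large absolute constant and $|f|\le1$. On $\mathcal E$, we have $|a[T_1]|\le1/m$ and $|w^j[T_1]|\le3$ for all $j$. Every regular neuron satisfies $|w^j[T_1]-W^j|\le1/m$.*

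The four propositions are proved in Appendices A–D.

### 4.1 Proof of Theorem 2

Fix $\varepsilon\in(0,1)$. On the ball $|w|\le4$, the function $\sigma_0(w\cdot x)$ and its first two derivatives in $w$ have norm $O(N)$, uniformly over the support of the input.

**A good output layer.** Take $c$ and $Q$ from Proposition 3 with accuracy $\varepsilon/2$. Let $Q_j=Q(w^j[0])$, let $\bar Q$ be the average of the $Q_j$, and set
$$a_j^*=\frac{Q_j-\bar Q}{m}+\frac{c}{mH}.$$
Then $|a^*|^2=O(N^{408}/m)=o(m^{-1/2})$. For any hidden weights,
$$\sum_ja_j^*\sigma_H(w^j\cdot x)=c+\frac1m\sum_jQ_j\sigma_0(w^j\cdot x)+\Big(\frac cH-\bar Q\Big)\frac1m\sum_j\sigma_0(w^j\cdot x).\tag{3}$$

Suppose that $\mathcal E$ holds and that
$$|w^j-w^j[T_1]|\le m^{-1/4}\quad\text{for all }j.\tag{4}$$
By Proposition 4, replacing $w^j$ by $W^j$ in the middle term of (3) changes it by $O(N^{205}m^{-1/4})=o(1)$. After this replacement the term is an average of i.i.d. functions, and its mean squared distance from its expectation is $O(N^{410}/m)$. The last term of (3) is $O(N(|\bar Q|+1/H))$, and $\mathbb E\bar Q^2\le N^{408}/m$.

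Hence, with probability $1-o(1)$, the event $\mathcal E$ holds and
$$\Big\|\sum_ja_j^*\sigma_H(w^j\cdot x)-f\Big\|\le\varepsilon\quad\text{for all hidden weights satisfying (4).}\tag{5}$$
The rest of the proof is deterministic.

**The second phase.** We show by induction that (4) and $|a[t]|\le1$ hold for $T_1\le t\le T$. Under these conditions the per-sample gradients are $O(mH^2)$, so no clipping occurs.

Let $R_t$ be the residual $\mathrm{NN}-f$ at step $t$. Let $\mathcal L=\frac12\|\mathrm{NN}-f\|^2$ and $e_t=a[t]-a^*$. The network is linear in $a$, so (5) gives
$$e_t\cdot\nabla_a\mathcal L\ge\|R_t\|^2-\varepsilon\|R_t\|\ge\tfrac12\|R_t\|^2-\tfrac12\varepsilon^2 .$$
We also have $|\nabla_a\mathcal L|^2\le4mH^2\|R_t\|^2$ and $\gamma mH^2=1/H$. Therefore
$$
\begin{aligned}
|e_{t+1}|^2&\le|e_t|^2-\gamma\|R_t\|^2+\gamma\varepsilon^2+2\gamma|Z_t||e_t|+\frac{8\gamma}{H}\|R_t\|^2+2\gamma^2|Z_t|^2\\
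&\le|e_t|^2-\frac\gamma2\|R_t\|^2+2\gamma\varepsilon^2 .
\end{aligned}
$$
Since $\gamma T_2=m^{-1/2}$ and $|e_{T_1}|^2=o(m^{-1/2})$, summing gives
$$|e_{t+1}|^2+\frac\gamma2\sum_{t'=T_1}^{t}\|R_{t'}\|^2\le3\varepsilon^2m^{-1/2}.\tag{6}$$
In particular $|a[t+1]|\le1$. By Cauchy–Schwarz, (6) also gives $\sum_{t'}\gamma\|R_{t'}\|=O(m^{-1/2})$. As $|\nabla_{w^j}\mathcal L|=O(N)\|R_{t'}\|$, each hidden neuron has moved by $O(Nm^{-1/2})<m^{-1/4}$, noise included. This closes the induction.

**The last iterate.** By (6), some step of the second phase has $\|R_t\|^2\le6\varepsilon^2$. On the convex set where $|a|\le1$ and all $|w^j|\le4$, the Hessian of $\mathcal L$ has norm $O(mH^2)\le1/\gamma$. So each step changes $\mathcal L$ by at most
$$-\gamma\nabla\mathcal L\cdot(\nabla\mathcal L+Z_t)+\frac\gamma2|\nabla\mathcal L+Z_t|^2\le\frac\gamma2|Z_t|^2 .$$
It follows that $\|R_T\|^2\le6\varepsilon^2+o(1)$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

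### 4.2 Proof of Corollary 1

For each $k$ there is a function $g_k:\mathbb R\to\{\pm1\}$ of order at least $k$. For the uniform marginal, write $x_1=\sqrt3\sum_{i\ge1}2^{-i}b_i$ with independent uniform signs $b_i$, and take $g_k=b_1\cdots b_k$.

For a general atomless $\mu$, use Lyapunov's theorem that an atomless finite-dimensional vector measure has convex range. It gives a set $B$ with $\int_Bx^j\,d\mu=\frac12\int x^j\,d\mu$ for all $j<k$. Take $g_k=2\cdot\mathbf 1_B-1$.

By Theorem 2 there is an $n_k$ such that, in every dimension $N\ge n_k$, the learner has squared error at most $1/k$ on $g_k(x_1)$ with probability at least $1-1/k$. Let $k(n)\to\infty$ slowly enough that $n_{k(n)}\le n$ for large $n$. Put $f_n(x)=g_{k(n)}(x_1)$. The classification error is at most the squared error, which proves item 3.

For each fixed $k$, the function $g_{k(n)}$ eventually has order at least $k$. Proposition 1 therefore gives item 1.

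For item 2, the constant neuron and the input neurons are orthogonal to $\bar f_n$. Since $\bar f_n$ has mean zero, each hidden neuron has alignment $\mathrm{INAL}(\bar f_n,\sigma_0)$. This is $N^{-\omega(1)}$ by Proposition 1 in dimension $N$. The alignment of the output neuron is at most $2HSm^2$ times as large.

For the last statement, let $\mu_k$ be the law of $\sum_{i\le k}2^{-i}b_i$, rescaled to variance one, and again take $g_k=b_1\cdots b_k$. Each $\mu_k$ is admissible and supported in $[-\sqrt3,\sqrt3]$. The constants in Proposition 1 are therefore uniform over these marginals. Since $K$ is absolute, the same argument applies. ∎

**Remark 4.** The initial gradients are not aligned with the target either. If $g$ has order at least $k\ge3$, then
$$\langle g(x_1),\sigma_H(w\cdot x)\rangle=2\operatorname{Re}\Big(e^{\mathrm iw_0}\,\mathbb E\big[g(x_1)e^{\mathrm iw_1x_1}\big]\Big)\prod_{i\ge2}\varphi(w_i).$$
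Every partial derivative of this expression is $O(|w_1|^{k-1}+|w_1|^k)$, and so has mean square $O(N^{1-k})$. Thus the gradient alignment of [ACHK24], which for the square loss equals $\mathbb E_\theta|\langle f,\nabla_\theta\mathrm{NN}\rangle|^2$, is also negligible in Corollary 1.

## 5 Conclusion and Future Work

The INAL detects the polynomial degree of a target. Hardness from permutation symmetry depends instead on how many coordinates interact. On a fixed finite alphabet the two quantities agree up to a constant factor. Otherwise they can be far apart, and GD can exploit the difference from a Gaussian first layer.

We have not proved an analogue of Theorem 2 for ReLU, for centered output weights, or for marginals with fourth moment above $3$. In the last case, the flow (2) equalizes small coordinates instead of separating them. Our argument also gives no explicit growth rate for $k(n)$, and we have not tried to optimize the exponents.

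## Appendix A. Proof of Proposition 2

We first factor out the growth that is common to all coordinates. Along the flow, put
$$\lambda(t)=\exp\int_0^t(P-1),\qquad z_i=w_i/\lambda .$$
By (2), $\dot z_i=P(q_i(w_i)-1)z_i$, so each $|z_i|$ is nondecreasing while (1) applies.

**Lemma 1.** *Let $(w_i(0))_{i\ne1}$ be typical and $M\le|w_1(0)|\le10M$. Suppose that $|w_1|\le\delta$ on $[0,t^*]$, where $t^*\le S$. Then on this interval:*

- *(a) $0.99\le P\le1.25$, $\ 0.9\le v\le1.5$, and $1/5\le\lambda^2\le8/5$.*
- *(b) $\kappa_i/6\le-\frac{d}{dt}z_i^{-2}\le8\kappa_i$ whenever $w_i(0)\ne0$.*
- *(c) $|w_i(0)|/3\le|w_i|\le2|w_i(0)|$ for all $i\ne1$. This also holds for $i=1$ if $|w_1(0)|=M$.*

*Proof.* Coordinates that start at zero stay there, and we ignore them. We work on an initial interval on which $|w_i|\le\delta$ and $|z_i|\le2|w_i(0)|$ for all $i\ne1$. We will improve both bounds strictly, so by continuity this interval is all of $[0,t^*]$.

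By (1), $1\le q_i\le1.01$. Hence
$$|w|^2/2\le\log(2/P)\le1.01\,|w|^2/2.\tag{7}$$
This gives $1\le P(0)\le1.25$. Next,
$$\dot P=-P\sum_iw_i^2q_i\,(Pq_i-1),$$
which is nonpositive when $P\ge1$ and nonnegative when $P\le0.99$. So $P$ stays in $[0.99,1.25]$. By (7), $0.93\le|w|^2\le1.41$, and the bounds on $v$ follow because $w_1^2\le0.01$. Finally, $v=\lambda^2\sum_{i\ne1}z_i^2$, and the sum lies in $[0.99,4.04]$. This proves (a).

Part (b) follows from (a), (1) and the identity
$$-\frac d{dt}z_i^{-2}=2P\lambda^2\,\frac{q_i(w_i)-1}{w_i^2}.$$

If $i\ge1$ and $|w_i(0)|\le M$, then $z_i^{-2}$ decreases by at most $8\kappa S=1/(2M^2)$. This is at most half its initial value. The same conclusion holds for $i=0$, because $z_0(0)^{-2}\ge N$ and $S=o(N)$. Thus $|z_i|\le\sqrt2|w_i(0)|$. Together with (a), this proves (c) and the two strict improvements. ∎

*Proof of Proposition 2.* Let $w(t)$ be the flow from the regular point, and let $\psi'$ denote the vector $(\psi_i'(w_i))_i$. Then
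$$\nabla^2\Phi=I+P\,\psi'\psi'^{\top}-P\operatorname{diag}(\psi_i''(w_i)).$$
By (1) and Lemma 1, $-\nabla^2\Phi(w(t))\preceq\ell(t)I$, where
$$\ell=(P-1)+4P(q(w_1)-1)+40\kappa M^2 .$$
The first two terms are the derivatives of $\log\lambda$ and $4\log|z_1|$. Since $M\le|z_1|\le1$, for all $0\le t\le t'\le S$ we get
$$\exp\int_t^{t'}\ell\le3M^{-4}e^{5/2}=o(N^2).\tag{8}$$

For a unit vector $u$ we have $\mathbb E(u\cdot x)^4\le3$. As $|\sigma_0'''|\le2$, the Hessian of $\Phi$ is Lipschitz in operator norm with an absolute constant $C$. Between jumps, the distance $D=|\tilde w-w|$ therefore satisfies
$$\dot D\le(\ell+CD)D.$$
While $D\le N^{-2}$, the integral of $CD$ is at most $CS/N^2=o(1)$. Grönwall's inequality and (8) then give $D\le o(N^2)J$, also immediately after each jump. Since $J\le N^{-4}$, the distance never reaches $N^{-2}$, and the bound holds up to time $S$. ∎

## Appendix B. Proof of Proposition 3

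Fix $\rho\in(0,\delta/4)$. Let $G_\rho$ be the set of regular points $w$ for which $W=W(w)$ satisfies
$$\Big|\,|W_1|/\sqrt{v(W)}-\rho\,\Big|\le1/N .$$
This set is invariant under sign changes of the coordinates.

### B.1 Many neurons localize

**Lemma 2.** *For large $N$ and $w\sim\mathcal N(0,I/N)$, we have $\Pr(w\in G_\rho)\ge N^{-203}$.*

*Proof.* The vector $(w_i)_{i\ne1}$ is typical with probability at least $1/4$. Fix a typical value, and vary $\xi=w_1(0)$ in $[M,10M]$.

For $\xi=M$, Lemma 1(c) shows that $w_1\le2M$ up to time $S$. The final ratio $W_1/\sqrt{v(W)}$ is then at most $3M$.

For $\xi=10M$, the coordinate $w_1$ must exceed $\delta$ by time $S$. Otherwise Lemma 1(b) would give
$$z_1(S)^{-2}\le\frac1{100M^2}-\frac1{96M^2}<0 .$$

Let $\xi^*$ be the least $\xi\ge M$ with $\max_{t\le S}w_1(t)=\delta$. Every $\xi\in[M,\xi^*]$ gives a regular point. At $\xi^*$, the monotonicity of $z_1$ and Lemma 1(a) give $W_1\ge\delta/3$. The final ratio then exceeds $\delta/4$.

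Apply Proposition 2 with one small jump at time zero. It shows that $\xi\mapsto W$ is $N^2$-Lipschitz on $[M,\xi^*]$, so the final ratio is $2N^2$-Lipschitz there. Its range contains $[\rho-1/N,\rho+1/N]$. The preimage of this interval therefore has length at least $N^{-3}$.

On $[M,10M]$, the density of $w_1$ is at least $\sqrt{N/2\pi}\,N^{-200}$. Multiplying the three bounds proves the lemma. ∎

### B.2 They end near a single curve

Consider the planar system
$$\dot s=(Pq(s)-1)s,\qquad \dot r=(P-1)r,\qquad P=2\varphi(s)e^{-r^2/2}.\tag{9}$$
Let $r_*=\sqrt{2\log2}$.

**Lemma 3.** *There is an arc $\{(s_\rho,r_\rho):0<\rho<\delta/4\}$ of one orbit of (9), with $s_\rho/r_\rho=\rho$, that tends to $(0,r_*)$ as $\rho\to0$. For each fixed $\rho$, as $N\to\infty$,*
$$\big(|W_1|,\sqrt{v(W)}\big)\to(s_\rho,r_\rho)\quad\text{uniformly over }G_\rho.$$

*Proof.* Along the flow from a regular point, $|w_i|\le2M$ for all $i\ne1$. By (1) and (2), the pair $(s,r)=(|w_1|,\sqrt v)$ satisfies (9) up to errors $O(M^2)$. It stays in the box $0\le s\le\delta$, $\ 0.9\le r^2\le1.5$.

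Take any sequence of points of $G_\rho$ with $N\to\infty$, and shift time so that the trajectories end at time $0$. Since $S\to\infty$, the Arzelà–Ascoli theorem gives a subsequence converging locally uniformly to a solution of (9) on $(-\infty,0]$. This solution stays in the box and has $s(0)/r(0)=\rho$. It suffices to show that all such solutions, for all $\rho$, lie on one orbit along which $s/r$ is strictly increasing.

System (9) is the gradient flow of $(s^2+r^2)/2+P$. Its only critical point in the box is $(0,r_*)$, so each of our solutions tends to this point as $t\to-\infty$. The line $s=0$ is invariant, so $s>0$ throughout. The ratio $\varrho=s/r$ satisfies
$$\frac d{dt}\log\varrho=P(q(s)-1)>0.$$
Each solution is therefore a graph $r(\varrho)$, with $r(0+)=r_*$ and
$$\frac{d\log r}{d\log\varrho}=\Gamma(\varrho,r):=\frac{1-1/P}{q(\varrho r)-1}.$$
Differentiating at fixed $\varrho$, with $s=\varrho r$, gives
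$$(q(s)-1)\,\partial_r\Gamma=-\frac{r+\varrho\psi'(s)}{P}-\Big(1-\frac1P\Big)\frac{s\,q'(s)}{r\,(q(s)-1)} .$$
As $(\varrho,r)\to(0,r_*)$, we have $P\to1$ and $sq'(s)/(q(s)-1)\to2$. The right side thus tends to $-r_*$, and $\Gamma$ is decreasing in $r$ near this point.

For two solutions $r_1$ and $r_2$, it follows that $|\log r_1-\log r_2|$ is nonincreasing in $\varrho$ for small $\varrho$. It also tends to zero as $\varrho\to0$, so it vanishes for small $\varrho$. By uniqueness for ordinary differential equations, the two graphs agree wherever both are defined. ∎

### B.3 The features along the curve are complete

For $(s,r)=(s_\rho,r_\rho)$ and a scalar $x$, define
$$F_\rho^+(x)=\frac{s^2x^2+r^2}{2}+2e^{-r^2/2}\cos(sx),\qquad F_\rho^-(x)=sx-2e^{-r^2/2}\sin(sx).$$

**Lemma 4.** *The constant $1$ and the functions $F_\rho^\pm$, for $0<\rho<\delta/4$, span a dense subspace of $L^2(\mu)$.*

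*Proof.* Since $s_\rho>0$ and $s_\rho\to0$, there is a subarc on which $\dot s\ne0$. On it, $v=r^2$ and $y=e^{v/2}$ are smooth functions of $s$ in an open interval $I$. System (9) reads
$$\dot s=-2\varphi'/y-s,\qquad \dot v=2v(2\varphi/y-1).$$
Using $v'=2y'/y$, we obtain
$$v\,(y-2\varphi)=\frac{y'}{y}\,(2\varphi'+sy)\quad\text{on }I.\tag{10}$$

*Claim: $y$ is not the restriction of an entire function $Y$ of exponential type that tends to $0$ at both ends of the real axis.*

Suppose that it is. If $Y\equiv2\varphi$, then $\dot v=0$ on the subarc. This makes $Y$ a positive constant, which is impossible.

Otherwise, define
$$V=\frac{Y'(2\varphi'+sY)}{Y(Y-2\varphi)}.$$
The function $\varphi$ is entire because $\mu$ has bounded support, so $V$ is meromorphic on $\mathbb C$. By (10), it agrees with $v$ on a subinterval of $I$. The identity theorem gives $V'=2Y'/Y$ on $\mathbb C$.

The derivative of a meromorphic function has zero residues, so $Y$ has no zeros. By Hadamard's factorization theorem, $Y(s)=e^{\alpha s+\beta}$. Such a function cannot tend to zero at both ends of the real axis. This proves the claim.

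Now let $h\in L^2(\mu)$ be orthogonal to $1$ and to all $F_\rho^\pm$. For $s\in I$,
$$\frac{\langle h,\cos(sx)\rangle}{s^2}=-\frac{\langle h,x^2\rangle}{4}\,y(s),\qquad \frac{\langle h,\sin(sx)\rangle}{s}=\frac{\langle h,x\rangle}{2}\,y(s).$$
Both left sides are entire functions of exponential type. For the first one, this uses $\langle h,1\rangle=0$. Both tend to zero along the real axis, since their numerators are bounded there.

The claim forces $\langle h,x^2\rangle=\langle h,x\rangle=0$. The Fourier transform of $h\,d\mu$ then vanishes on $I$, and hence everywhere. So $h=0$. ∎

### B.4 Construction of $Q$

Define
$$Q_\rho^+(w)=\frac{\mathbf 1_{G_\rho}(w)}{\Pr(G_\rho)},\qquad Q_\rho^-(w)=Q_\rho^+(w)\,\frac{\operatorname{sgn}W_1}{W_0}.$$
Their means are $1$ and $0$ respectively. Lemma 1(c) gives $|W_0|\ge1/(6\sqrt N)$ on $G_\rho$. By Lemma 2, both functions are therefore $O(N^{203.5})$.

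Conditionally on $G_\rho$, the signs of the coordinates of $W$ are uniform and independent of their magnitudes. Averaging over these signs gives
$$\mathbb E_{\rm signs}\,\sigma_0(W\cdot x)=\frac12\sum_iW_i^2x_i^2+2\prod_i\cos(W_ix_i),$$
$$\mathbb E_{\rm signs}\,\frac{\operatorname{sgn}W_1}{W_0}\,\sigma_0(W\cdot x)=|W_1|x_1-2\,\frac{\sin W_0}{W_0}\,\sin(|W_1|x_1)\prod_{i\ge2}\cos(W_ix_i).$$

Recall that $|W_i|\le2M$ for $i\ne1$. Over the input, the sum $X=\sum_{i\ne1}W_i^2x_i^2$ has mean $v(W)$ and variance $O(M^2)$. Moreover, $\prod_{i\ge2}\cos(W_ix_i)=e^{-X/2}+O(M^2)$. Lemma 3 now gives
$$\big\|\mathbb E_w[Q_\rho^\pm(w)\,\sigma_0(W(w)\cdot x)]-F_\rho^\pm(x_1)\big\|\to0.\tag{11}$$

By Lemma 4, $g$ is within $\varepsilon/3$ of a constant plus a finite linear combination of the $F_\rho^\pm$. As $\rho'\to0$, the function $F_{\rho'}^+$ converges in $L^2(\mu)$ to a constant. We may therefore add a multiple of one such function, and adjust the constant, so that the coefficients of the $F^+$ terms sum to zero. For small $\rho'$, this costs at most another $\varepsilon/3$.

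Let $c$ be the resulting constant, and let $Q$ be the same linear combination of the $Q_\rho^\pm$. Then $\mathbb EQ=0$. The coefficients do not depend on $N$, so $|Q|\le N^{204}$ for large $N$. Equation (11) gives the required approximation. ∎

## Appendix C. Proof of Proposition 4

In this appendix, $O^*(Y)$ denotes a quantity of norm at most $N^CY$ for all large $N$, where $C$ is absolute and *independent of $K$*. Thus $m$, $S$, $\log H$ and all constants depending on $\mu$ are $O^*(1)$. We choose $K$ last.

Let $\bar a$ be the average of the $a_j$, and put
$$b_t=1+|\bar a[t]|,\qquad \eta_t=\bar a[t]^2/H^2 .$$
We prove by induction, up to step $T_1$, that
$$|\bar a|\le2\sqrt{2HS},\qquad |a_j-\bar a|\le1,\qquad |w^j|\le3 .\tag{12}$$

Under (12), the residual is $mH\bar a+O^*(b_t)$, uniformly in $x$, and $b_t=O^*(\sqrt H)$. The per-sample gradients are then $O^*(H^{5/2})$, so no clipping occurs. The population gradients are
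$$\partial_{a_j}\mathcal L=mH^2\bar a+O^*(Hb_t),\qquad \nabla_{w^j}\mathcal L=mH\bar a^2\,\nabla\Phi(w^j)+O^*(Hb_t).$$
On $\mathcal E$, the noise can be absorbed into these error terms. Multiplying by $\gamma=1/(mH^3)$ gives
$$a_j[t+1]=a_j[t]-\bar a[t]/H+O^*(b_t/H^2),\tag{13}$$
$$w^j[t+1]=w^j[t]-\eta_t\nabla\Phi(w^j[t])+O^*(b_t/H^2).\tag{14}$$

**Output weights.** Averaging (13) over $j$ shows that, for large $K$,
$$|\bar a[t+1]|\le\Big(1-\frac1{2H}\Big)|\bar a[t]|+O^*(H^{-2}).$$
Hence, with sums taken over the steps performed so far,
$$|\bar a[t]|\le\sqrt{2HS}\,e^{-t/(2H)}+O^*(1/H),\qquad \sum_tb_t=O^*(H^{3/2}),\qquad \sum_tb_t^2=O^*(H^2).\tag{15}$$
The $a_j$ are equal initially, so (13) and (15) give $a_j-\bar a=O^*(H^{-1/2})$.

**Hidden weights.** An Euler step of length $\eta_t$ differs from the exact flow by $O(\eta_t^2)=O^*(b_t/H^2)$. By (14) and (15), each $w^j$ follows the flow for time $\sum_t\eta_t$, apart from jumps of total length $O^*(H^{-1/2})$. Furthermore,
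$$w\cdot\nabla\Phi(w)=|w|^2-2\,\mathbb E[(w\cdot x)\sin(w\cdot x)]\ge|w|^2-2|w| .$$
The flow therefore does not increase $|w|$ when $|w|\ge2$, and so $|w^j|\le2+O^*(H^{-1/2})$. This closes the induction for (12). At step $T_1$, the bounds above also give $|a[T_1]|=O^*(H^{-1/2})$.

**Elapsed flow time.** Squaring the averaged form of (13) gives
$$\bar a[t]^2-\bar a[t+1]^2=2H\eta_t+O^*(b_t^2/H^2).$$
Sum this over $t<T_1$, and use (15) and $\bar a[0]^2=2HS$. The result is
$$\sum_{t<T_1}\eta_t=S+O^*(1/H).$$

The flow has bounded speed on $|w|\le3$, so this error in time changes positions by $O^*(1/H)$. For each regular neuron, Proposition 2 now gives $|w^j[T_1]-W^j|=O^*(H^{-1/2})$. For a sufficiently large absolute $K$, all the $O^*(H^{-1/2})$ terms are at most $1/m$. ∎

## Appendix D. Proof of Proposition 1

For a positive semidefinite $2\times2$ matrix $\Lambda$, let
$$\mathcal K(\Lambda)=\mathbb E[\sigma(U)\sigma(U')],\qquad (U,U')\sim\mathcal N(0,\Lambda).$$
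This function is polynomially bounded. Differentiating the Gaussian density shows that it is smooth on $\{\Lambda\succeq I/2\}$, with polynomially bounded derivatives there.

Let $x,x'$ be independent inputs and $y_i=(x_i,x_i')^\top$. Put
$$\Lambda=\frac1n\sum_{i\ne1}y_iy_i^\top,\qquad \Delta=\frac1ny_1y_1^\top.$$
Expanding the square in Definition 1 gives
$$\mathrm{INAL}(g(x_1),\sigma)=\mathbb E\big[g(x_1)g(x_1')\,\mathcal K(\Lambda+\Delta)\big].$$

The event $\|\Lambda-I\|_{\rm op}\le1/2$ is independent of $y_1$. Its complement has negligible probability, by Markov's inequality applied to high moments of sums of independent variables. By Cauchy–Schwarz, the complement contributes a negligible amount to the expectation.

On the event, expand $\mathcal K(\Lambda+\Delta)$ in $\Delta$ up to degree $k-1$. The remainder is $O(\|\Delta\|_{\rm op}^k(1+\|\Delta\|_{\rm op})^C)$, which has expectation $O(n^{-k})$. The Taylor polynomial has total degree at most $2k-2$ in $(x_1,x_1')$. Each of its monomials has degree less than $k$ in one of the two variables, so its expectation against $g(x_1)g(x_1')$ is zero. ∎

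## Appendix E. Proof of Theorem 3

### E.1 The INAL controls low-degree correlations

**Proposition 5.** *Let $\mu$ have bounded support, and let $\sigma$ be an activation that is not almost everywhere a polynomial. For all integers $k,L\ge1$ there are $j$ and $C$ such that, for every $f$ with $|f|\le1$ and every monomial $x^\alpha$ of degree at most $k$,*
$$|\langle f,x^\alpha\rangle|\le C\Big(n^{j/2}\sqrt{\mathrm{INAL}(f,\sigma)}+n^{-L}\Big).$$

*Proof.* Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials and let $Z$ be a standard Gaussian. Put
$$\nu(x)=\frac1n\sum_{i=0}^nx_i^2,\qquad c_j(\nu)=\nu^{-j/2}\,\mathbb E[\sigma(\sqrt\nu Z)\,\mathrm{He}_j(Z)].$$
The function $c_j$ is smooth on $(0,\infty)$. Since $\sigma$ is not a polynomial, we can choose $j\ge k+4L$ with $c_j(1)\ne0$.

For a multi-index $\beta=(\beta_0,\dots,\beta_n)$ of total degree $j$, the generating function of the Hermite polynomials gives
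$$\mathbb E_w\Big[\sigma(w\cdot x)\prod_i\mathrm{He}_{\beta_i}(\sqrt n\,w_i)\Big]=n^{-j/2}c_j(\nu(x))\,x^\beta .$$
Multiply by $f(x)$, integrate over $x$, and apply Cauchy–Schwarz in $w$. This yields
$$|\langle f,c_j(\nu)x^\beta\rangle|\le n^{j/2}\sqrt{j!\,\mathrm{INAL}(f,\sigma)}.\tag{16}$$
Because $x_0=1$, the bound (16) covers all monomials of degree *at most* $j$.

Let $p$ be the Taylor polynomial of $1/c_j$ at $1$, of degree $2L-1$. The polynomial $x^\alpha p(\nu(x))$ has degree at most $j$, and the absolute values of its coefficients sum to $O(1)$. By (16),
$$|\langle f,x^\alpha p(\nu)c_j(\nu)\rangle|=O\big(n^{j/2}\sqrt{\mathrm{INAL}(f,\sigma)}\big).$$

It remains to check that $\mathbb E|1-p(\nu)c_j(\nu)|=O(n^{-L})$. When $|\nu-1|\le1/2$, the integrand is $O(|\nu-1|^{2L})$, which has expectation $O(n^{-L})$. The complementary event has exponentially small probability by Hoeffding's inequality. On that event the integrand is at most polynomial in $n$, because $1/n\le\nu\le O(1)$. ∎

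For Boolean inputs, take $f=x^\alpha=x_1\cdots x_k$ and $L=1$. This gives $\mathrm{INAL}(f,\sigma)=\Omega(n^{-j})$, which is the conjecture stated in Remark 2.

### E.2 Finite support implies (b)

Given Proposition 5, we can follow the orbit argument of [ACHM22]. Expand $f_n$ in products of orthonormal polynomials for $\mu$. For $B\subseteq[n]$, let $f_B$ be the sum of the terms that involve exactly the coordinates in $B$.

Fix $k$. Since $\mu$ has finite support, there are $O(n^k)$ basis functions involving fewer than $k$ coordinates, and their degrees and coefficients are bounded. Proposition 5 shows that $\sum_{|B|<k}\|f_B\|^2$ is negligible.

After a permutation $\pi$ of $[N]$, the component $f_B$ is orthogonal to $\bar f_n$ unless $\pi(B)\subseteq[n]$. For uniform $\pi$, this inclusion has probability at most $(n/N)^{|B|}$. By Cauchy–Schwarz,
$$\mathrm{CP}(\bar f_n)\le\sum_B\|f_B\|^2(n/N)^{|B|}\le\sum_{|B|<k}\|f_B\|^2+n^{-\epsilon k}.$$
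As $k$ was arbitrary, (b) follows.

### E.3 The learning lower bound

This is the argument of [AS20], included so that it covers our parametrization. Let $F$ be a uniformly random coordinate permutation of $\bar f_n$, and write $\mathrm{CP}=\mathrm{CP}(\bar f_n)$. For every fixed $h\in L^2$,
$$\mathbb E\langle F,h\rangle^2=\langle\mathbb E[F\otimes F],h\otimes h\rangle\le\sqrt{\mathrm{CP}}\,\|h\|^2.\tag{17}$$

Suppose that the network has $d$ parameters. For a label $y\in\{\pm1\}$, write the clipped gradient as $U_0(\theta,x)+yU_1(\theta,x)$. Every coordinate of $U_1$ is bounded by $A$.

Compare training on $F$ with the run that uses only $U_0$, which is independent of $F$. By the chain rule and (17), the relative entropy of this run with respect to the run on $F$, averaged over $F$, is at most
$$\frac{TdA^2\sqrt{\mathrm{CP}}}{2\tau^2}.$$
Apply Pinsker's inequality, and apply (17) to the output of the $U_0$ run. This gives
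$$\mathbb E|\langle F,\operatorname{sgn}\mathrm{NN}^{(T)}\rangle|\le\Big(1+\frac{A\sqrt{Td}}{\tau}\Big)\mathrm{CP}^{1/4}.$$
The initial law is invariant under permutations of the inputs, and the updates commute with them. The left side is therefore unchanged if $F$ is replaced by the fixed target $\bar f_n$.

### E.4 Infinite support violates (b)

For each $k$, choose $k+1$ disjoint sets of positive $\mu$-measure. Some nonzero linear combination $g_k$ of their indicators has order at least $k$, after scaling so that $|g_k|\le1$. Let $k(n)\to\infty$ slowly enough that $g=g_{k(n)}(x_1)$ satisfies $\|g\|^2\ge1/n$ for large $n$. By Proposition 1, $\mathrm{INAL}(g,\sigma)$ is negligible.

We now round $g$ to a ±1-valued function. Split $\mathbb R$ into two sets, each of measure at most some $p<1$. This partitions the values of $(x_2,\dots,x_n)$ into cells of measure at most $p^{n-1}$. For each cell $D$, draw an independent $U_D$ uniformly from $[-1,1]$, and set $f_n(x)=\operatorname{sgn}(g(x)-U_D)$ on that cell.

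Then $\mathbb E_Uf_n=g$. For every $h\in L^2$, independence across cells gives
$$\mathbb E_U\langle f_n-g,h\rangle^2\le\sum_D\big(\mathbb E[|h|\mathbf 1_D]\big)^2\le p^{n-1}\|h\|^2 .$$
Apply this with $h=g$, and with $h=\sigma(w\cdot x)$ averaged over $w$. Some choice of $U$ then satisfies
$$\langle f_n-g,g\rangle^2+\mathrm{INAL}(f_n-g,\sigma)=O(p^n).$$
For this choice, $\mathrm{INAL}(f_n,\sigma)\le2\,\mathrm{INAL}(g,\sigma)+O(p^n)$ is negligible, and $\langle f_n,g\rangle\ge\|g\|^2/2$ for large $n$.

A random permutation of $[N]$ fixes the first coordinate with probability $1/N$. Inequality (17) with $h=g$ gives
$$\sqrt{\mathrm{CP}(\bar f_n)}\ge\frac{\langle f_n,g\rangle^2}{N\|g\|^2}\ge\frac1{4nN}.$$
This is not negligible, so (b) fails. ∎
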